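# Identifying a Constant from Binary Observations: The Price of Unknown Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** A constant in a known interval is observed in noise through a *binary* sensor whose threshold can be adjusted and randomized. The noise is symmetric about zero, but its distribution is *unknown*. We determine what this ignorance costs. For i.i.d. noise, we give one estimator which, for *every* symmetric distribution, asymptotically attains the smallest Cramér–Rao bound over all thresholds. No density, moment or shape condition is needed. Beyond the root-$n$ regime the cost is polynomial. Over the symmetric laws on $[-1,1]$ that allow an error $Ln^{-\gamma}$ when they are known, with $\gamma>1/2$ and $L$ sufficiently large, the minimax error is of exact order $n^{-1/2}(\log n/n)^{(2\gamma-1)/3}$. Both upper bounds come from a single finite-sample inequality, whose resolution we prove to be optimal. For dependent and nonstationary noise that is only conditionally symmetric, we construct a confidence interval which obeys the same inequality for the time-averaged distribution, up to logarithmic factors.

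## I. INTRODUCTION

A binary sensor reports only whether a signal lies below a threshold. Estimating a constant from such reports is the basic problem of identification with quantized data, and several dynamic problems reduce to it [16]. The classical estimator inverts the cumulative distribution function (CDF) of the noise. If the threshold can be moved, the user may also place it where the Cramér–Rao bound is smallest. Both steps require the CDF.

Csáji and Weyer [3] removed this requirement by steering the threshold to the median with stochastic approximation. They proved strong consistency for dependent and nonstationary noise, but did not quantify the loss of accuracy. Kipnis and Duchi [8] showed that the median is efficient for symmetric log-concave densities whose one-bit information peaks at the center. In general the best threshold lies elsewhere [4], and the median can be arbitrarily inefficient. Recent work on one-bit mean estimation [9] gives optimal worst-case rates over moment classes, rather than the accuracy available for the particular noise at hand.

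For unquantized data, adaptation to a symmetric density is asymptotically free [14], and finite-sample possibilities and obstructions are studied in [2], [6]. A binary sensor adds a new difficulty: the informative part of the distribution has to be *found*, one bit at a time.

We assume symmetry, which is stronger than the median condition of [3], but impose no margin condition. The constant lies in $[-1,1]$ and the number $n$ of observations is given. The results are the following.

1. For every symmetric i.i.d. noise, the optimal known-noise asymptotic variance is attained without knowing the noise (Corollary 1). A finite-sample version holds with leading constant $1+\eta$ (Theorem 1).
2. For symmetric i.i.d. noise on $[-1,1]$, a known-noise rate $n^{-\gamma}$ with $\gamma>1/2$ becomes $n^{-1/2}(\log n/n)^{(2\gamma-1)/3}$. This is minimax, including the logarithm (Theorem 2).
3. For conditionally symmetric noise with arbitrary dependence and nonstationarity, the finite-sample bound holds with high probability for the time-averaged CDF, up to logarithmic factors (Theorem 3).

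Our search procedure builds on noisy binary search [7] and on CDF estimation from threshold queries [11], [12]. Okoroafor et al. [12] showed that uniform accuracy $\epsilon$ on $m$ points costs $\Theta(\epsilon^{-3}\log m)$ queries. The idea of querying quantiles of exponential weights is theirs, and Lemma 3 is a relative-error version of their upper bound. Their lower bound concerns the whole CDF and does not imply ours, since a center of symmetry can be estimated without recovering the CDF.

## II. PRELIMINARIES

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural. The standard inequalities between total variation, affinity and Kullback–Leibler divergence can be found in [15].

### A. Problem Setting

For $t=1,\dots,n$, let

$$X_t=\theta^*+N_t,\qquad Y_t=\mathbb I(X_t\le c_t),\qquad \theta^*\in[-1,1].$$

The threshold $c_t$ is a function of $Y_1,\dots,Y_{t-1}$ and of random seeds $\xi_1,\dots,\xi_t$. Let $\mathcal F_t$ be generated by $(N_s,\xi_s)_{s\le t}$. The seed $\xi_t$ is independent of $(\mathcal F_{t-1},N_t)$. Thus the noise may react to past thresholds, but not to the current seed. Put $F_t(x)=\mathbb P(N_t\le x\mid\mathcal F_{t-1})$.

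**Assumption 1:** Almost surely, each $F_t$ is symmetric about zero.

**Assumption 2:** $F_t=F$ for all $t$, where $F$ is not random.

Assumption 1 is always in force. Assumption 2, which makes the noise i.i.d., is used in Sections II-B, IV, V and VII.

### B. Known Noise

Let $r_n(F)$ be the minimax root-mean-square error over $\theta^*\in[-1,1]$ when $F$ is known and the thresholds may be chosen in any way.

For an interval $(a,b]$ write $p=F(a)$, $q=F(b)$ and $\Delta=q-p$. Its *contrast* and *variance* are

$$I=\frac{\Delta^2}{q(1-p)},\qquad V=\frac{(b-a)^2}{I},$$

with $I=0$ if $\Delta=0$. We call the interval a *window* if $p\le1/2$ and $\Delta>0$. Let $V_F^*$ be the infimum of $V$ over all windows.

The condition $p\le1/2$ loses nothing. Indeed, $I=(1-\frac pq)(1-\frac{1-q}{1-p})$ increases with $q$, decreases with $p$, and is invariant under $(p,q)\mapsto(1-q,1-p)$. So if $p>1/2$ and $\Delta>0$, the *reflected* window $(-b-\delta,-a]$ has at least the same contrast, for every $\delta>0$.

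**Lemma 1:** *Under Assumptions 1 and 2 the following hold.*

*(i) If $F$ has a density $f$, then $V_F^*=\operatorname{ess\,inf}_{f>0}F(1-F)/f^2$. Otherwise $V_F^*=0$. If $V_F^*>0$, every interval satisfies $I\le(b-a)^2/V_F^*$.*

*(ii) If $V_F^*>0$, then $r_n(F)^2\ge(n/V_F^*+\pi^2)^{-1}$.*

*(iii) Let $0<\varepsilon\le1$. If all intervals of length $\varepsilon$ have $I\le1/(8n)$, then for every design the records under $\theta^*=0$ and $\theta^*=\varepsilon$ have total variation distance at most $1/2$. Hence $r_n(F)\ge\varepsilon/4$.*

*(iv) Let $\gamma>0$. Suppose that for each $\delta\in(0,1]$ some interval of length at most $\delta^{2\gamma}$ has mass at least $\delta/6$. Then $r_n(F)\le L_0(\gamma)n^{-\gamma}$ for all $n$.*

*Proof.* (i) If $V_F^*>0$, reflection extends $I\le(b-a)^2/V_F^*$ to all intervals. Then $F$ is Lipschitz, and $b\downarrow a$ gives $f^2\le F(1-F)/V_F^*$ almost everywhere. Conversely, if $F$ has a density with $f^2\le F(1-F)/v$, integration gives $\Delta\le(b-a)\sqrt{q(1-p)/v}$, so $V_F^*\ge v$.

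(ii) Condition on the seeds. The likelihood is Lipschitz in $\theta^*$, and by (i) and the chain rule its Fisher information is at most $n/V_F^*$ almost everywhere. The van Trees inequality [5] bounds the Bayes risk below by the reciprocal of the mean Fisher information plus the information of the prior. The prior $\cos^2(\pi\theta/2)$ has information $\pi^2$.

(iii) The affinity of two Bernoulli laws with parameters $p<q$ satisfies

$$1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\le\tfrac12\Delta^2\Big(\frac1q+\frac1{1-p}\Big)\le I.$$

By successive conditioning, the records have affinity at least $(1-\frac1{8n})^n\ge7/8$. Their distance is therefore at most $\sqrt{15}/8<1/2$. Under one of the two parameters, the error is at least $\varepsilon/2$ with probability at least $1/4$.

(iv) Suppose $\theta^*$ lies in an interval with center $z$ and length $D\le2$. Choose $(a,b]$ of length at most $D/4$ and mass at least $(D/4)^{1/(2\gamma)}/6$. At the threshold $z+a$, the probability of a one is at most $F(a)$ if $\theta^*\ge z$, and at least $F(b)$ if $\theta^*\le z-D/4$. Compare the observed frequency with $(F(a)+F(b))/2$, and keep the left or the right three quarters of the interval accordingly.

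Run $K$ such stages, with $D_i=2(3/4)^i$. By Hoeffding's inequality, $O_\gamma((K-i)D_i^{-1/\gamma})$ observations make the failure probability of stage $i$ at most $4^{-(K-i)}$. The total cost is $O_\gamma(D_K^{-1/\gamma})$, and the mean-square error is at most $D_K^2+\sum_{i<K}4^{-(K-i)}D_i^2\le2D_K^2$. Take the largest affordable $K$. $\square$

Thus $V_F^*/n$ is the Cramér–Rao bound of the best threshold.

### C. Unknown Noise

Fix an integer $m\ge n\ge2$, which sets the range and the precision of the search, and put $\ell=\log m$. A window is *$h$-visible* if it lies in $[-m,m]$ and

$$\Delta\ge h\,q^{2/3}\log(e/q).$$

Let $V_F(h)$ be the infimum of $V$ over the $h$-visible windows, with $\inf\emptyset=\infty$. We will show that the critical *resolution* $h$ is of order $(\ell/n)^{1/3}$.

No window is visible when $h>1$. Since $q^{1/6}\log(e/q)<2.7$ and $p\le1/2$,

$$\text{every window in }[-m,m]\text{ with }I\ge16h^2\text{ is }h\text{-visible.}\tag{1}$$

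## III. ACTIVE LEARNING

In this section we learn the distribution of the observations and a first interval for $\theta^*$, using only Assumption 1. Put

$$G_t(x)=\mathbb P(X_t\le x\mid\mathcal F_{t-1}),\qquad G'_t(x)=\mathbb P(-X_t<x\mid\mathcal F_{t-1}).$$

We call these the *left* and the *right side*. The right side is sampled by setting the threshold to $-x$ and recording $1-Y_t$. Let $S_t$, $S'_t$ and $\Phi_t$ be the sums of $G_s$, $G'_s$ and $F_s$ over $s\le t$. By symmetry,

$$S_t(x)=\Phi_t(x-\theta^*),\qquad S'_t(x)=\Phi_t((x+\theta^*)-).\tag{2}$$

Let $\Gamma$ be the grid of spacing $1/m$ on $[-5m,5m]$.

### A. Exponential Weights

We use a martingale form of the standard exponential weights bound [1]. Write $\langle\pi,g\rangle=\sum_i\pi(i)g(i)$.

**Lemma 2:** *Let $g_t(i)$, $i\in\mathcal E$, be finitely many adapted payoffs, and let $\alpha>0$ satisfy $\alpha|g_t(i)|\le1$. Put $\pi_t(i)\propto\exp(\alpha\sum_{s<t}g_s(i))$. With probability at least $1-|\mathcal E|e^{-\Lambda}$, for all $t$ and $i$,*

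$$\sum_{s\le t}g_s(i)\le\sum_{s\le t}\big\langle\pi_s,\mathbb E[g_s+\alpha g_s^2\mid\mathcal F_{s-1}]\big\rangle+\frac\Lambda\alpha .$$

*Proof.* Let $A_s$ be the $s$-th term of the sum on the right. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process

$$|\mathcal E|^{-1}\sum_i\exp\Big(\alpha\sum_{s\le t}(g_s(i)-A_s)\Big)$$

is a nonnegative supermartingale starting at 1. By the maximal inequality, it stays below $e^\Lambda/|\mathcal E|$ with the stated probability. $\square$

Consider a single sequence with $0\le g_t\le1/\rho$, its sum $A$, and the sum $\bar A$ of its conditional means. Applying the lemma to $\pm g_t$ with $\alpha=\tau\rho$, where $0<\tau\le1$, gives

$$|A-\bar A|\le\tau\bar A+\Lambda/(\tau\rho).\tag{3}$$

Each algorithm below uses Lemma 2 for a fixed list of index sets of total size at most $m^C$. We take $\Lambda=C_0\ell$, with $C_0$ so large that all these conclusions hold together with probability at least $1-m^{-2}$. This is the *good event*.

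### B. Tracking the Distribution

For *levels* $j=0,1,\dots$ define

$$v_j=2^{-j},\qquad\tau_j=C_1(j+1)\Big(\frac{\ell}{nv_j}\Big)^{1/3},\qquad\rho_j=\frac{\Lambda}{\tau_j^2nv_j},$$

where $C_1\ge2$ is a large constant. A level is *active* if $\tau_j\le1/16$. Active levels satisfy $nv_j\ge1$ and $\tau_jnv_j\ge1$. We run one *tracker* for each side and each active level. We describe it for the left side and drop the index $j$.

The tracker maintains a distribution $\pi_t$ on $\Gamma$. Put $\phi(y)=v+\pi_t\{x\ge y\}$, and choose *pivots* from right to left, starting with $\max\Gamma$. The pivot after $y$ is the largest $x<y$ with $\phi(x)>(1+\tau)\phi(y)$, or $\min\Gamma$ if there is none. The number of pivots is at most

$$2+\frac{\log(1+1/v)}{\log(1+\tau)}\le\frac{2(j+1)}\tau .$$

Each pivot is used as the threshold, on behalf of this tracker, with probability $\rho$. All trackers together need probability at most $4C_0C_1^{-3}\sum_j(j+1)^{-2}$. We fix $C_1$ so that this is at most $1/2$. Steps not claimed by any procedure are ignored.

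For a pivot $y$, let $\hat G_t(y)=Y_t/\rho$ if the tracker queried $y$ at time $t$, and $\hat G_t(y)=0$ otherwise. Its conditional mean is $G_t(y)$. For $x\in\Gamma$, let $x^-\le x\le x^+$ be the nearest pivots at time $t$. The weights $\pi_t$ are those of Lemma 2, with

$$g_t(x)=(1-3\tau)\hat G_t(x^+)-\hat G_t(x^-),\qquad\alpha=\tau\rho.$$

Let $\hat S_t^\pm(x)=\sum_{s\le t}\hat G_s(x^\pm)$, each term being taken with the pivots of its own time.

**Lemma 3:** *On the good event, for all $t\le n$ and $x\in\Gamma$,*

$$|\hat S_t^\pm(x)-S_t(x)|\le8\tau\,(S_t(x)+nv).$$

*Proof.* The points strictly between consecutive pivots $y'<y$ have weight at most $\tau\phi(y)$. Summation by parts gives

$$\langle\pi_t,G_t(x^+)-G_t(x^-)\rangle\le\tau\sum_{y'<y}\phi(y)\big(G_t(y)-G_t(y')\big)\le\tau v+\tau\langle\pi_t,G_t(x^+)\rangle,$$

where the sum is over consecutive pivots. Moreover, $\alpha\mathbb E[g_t(x)^2\mid\mathcal F_{t-1}]\le2\tau G_t(x^+)$. Hence each term on the right in Lemma 2 is at most $\tau v$. Since $\Lambda/\alpha=\tau nv$, we get

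$$(1-3\tau)\hat S_t^+\le\hat S_t^-+2\tau nv.$$

By (3) and the monotonicity of $G_s$,

$$\hat S_t^+\ge(1-\tau)S_t-\tau nv,\qquad\hat S_t^-\le(1+\tau)S_t+\tau nv.$$

These three inequalities give $\hat S_t^+\le(1+8\tau)S_t+6\tau nv$ and $\hat S_t^-\ge(1-4\tau)S_t-3\tau nv$. $\square$

### C. Localization

Lemma 3 yields bounds $\underline S_t\le S_t\le\overline S_t$ on $\Gamma$, namely

$$\underline S_t=\max_j\frac{\hat S^+_{t,j}-8\tau_jnv_j}{1+8\tau_j},\qquad\overline S_t=\min_j\frac{\hat S^+_{t,j}+8\tau_jnv_j}{1-8\tau_j},$$

where $j$ runs over the active levels. (If there is none, use $0$ and $n$.) The right side gives $\underline S'_t$ and $\overline S'_t$.

Start from $J_0=[-1,1]$. Obtain the interval $J_t$ from $J_{t-1}$ by imposing, for all $x,y\in\Gamma$,

$$\theta\le\frac{x-y}2\ \text{ if }\ \underline S_t(x)>\overline S'_t(y),\qquad\theta\ge\frac{x-y}2\ \text{ if }\ \underline S'_t(y)>\overline S_t(x).$$

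By (2), $\theta^*\in J_t$ on the good event. If the constraints are inconsistent, we keep $J_{t-1}$.

For $q\in(0,1]$, let $j(q)$ be the level with $q\le v_j<2q$, and define the *margin* $E=96\,\tau_{j(q)}nq$.

**Lemma 4:** *Suppose that the good event holds and, in (i) and (ii), that $j(q)$ is active.*

*(i) On both sides, $\underline S_t\ge\min(S_t,nq)-E$, and $\overline S_t\le S_t+E$ wherever $S_t\le nq$.*

*(ii) If $x_1\le x_2$ lie in $[-4m,4m]$ and $\Phi_t(x_1-)+2E<\min(\Phi_t(x_2),nq)$, then $|J_t|\le x_2-x_1+2/m$.*

*(iii) Let $B\ge1$. If a window with upper value $q$ and mass $\Delta$ is $h$-visible for some $h\ge140BC_1(\ell/n)^{1/3}$, then $j(q)$ is active and $E\le n\Delta/B$.*

*Proof.* (i) At level $j(q)$, Lemma 3 gives $\overline S_t\le S_t+32\tau(S_t+nv)$ and $\underline S_t\ge S_t-16\tau(S_t+nv)$. The last expression increases with $S_t$, and $v<2q$.

(ii) Let $x$ be the smallest grid point strictly above $x_2+\theta^*$, and $y$ the largest one strictly below $x_1-\theta^*$. By (2) and (i), $\underline S_t(x)>\overline S'_t(y)$. Therefore $\max J_t\le\theta^*+(x_2-x_1)/2+1/m$. Exchanging the sides gives the corresponding lower bound.

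(iii) For $j=j(q)$ we have $j+1\le1.45\log(e/q)$. Thus

$$\tau_jq\le1.45\,C_1(\ell/n)^{1/3}q^{2/3}\log(e/q)\le\Delta/(96B).$$

Both claims follow, because $\Delta\le q$. $\square$

## IV. STOCHASTIC APPROXIMATION

We now add Assumption 2 and write $G=G_t$. The estimator selects a window and runs a projected Robbins–Monro recursion [13], as in [3]. However, the recursion balances the window against its mirror image, instead of seeking the median. Dithering over the window removes the need for a density.

### A. Two-Stage Algorithm

> **Input:** $n$, $m$ and $\eta\in(0,1)$.
>
> 1. Run Section III with horizon $n_1=\lceil\eta n/4\rceil$. Put $J=J_{n_1}$, $D=|J|$, $\underline G=\underline S_{n_1}/n_1$ and $\overline G=\overline S_{n_1}/n_1$.
> 2. For $a',b'\in\Gamma$ with $b'-a'>8D$, compute
> $$\hat\Delta=\underline G(b'-4D)-\overline G(a'+4D),\quad\hat v=\overline G(b')\big(1-\underline G(a')\big).$$
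> Among the pairs with $\hat\Delta>0$, minimize $\hat V=(b'-a')^2\hat v/\hat\Delta^2$. If there is no such pair, return any point of $J$.
> 3. Put $W=[a'+2D,\,b'-2D]$ and $\lambda=2\hat\Delta/(b'-a')$. Choose $\theta_1\in J$.
> 4. For $i=1,\dots,n_2=\lfloor(n-n_1)/2\rfloor$, draw $U,U'$ independently and uniformly from $W$. Observe $Y$ at the threshold $U$ and $Y'$ at the threshold $2\theta_i-U'$. With $\Pi_J$ the projection onto $J$, set
> $$\theta_{i+1}=\Pi_J\Big(\theta_i-\frac{Y+Y'-1}{\lambda i}\Big).$$
>
> **Output:** $\hat\theta_n=\theta_{n_2+1}$.

The endpoints of $J$ are multiples of $1/(2m)$, so step 2 uses only grid points.

**Lemma 5:** *Given a first stage in the good event for which step 2 selects a pair, the mean-square error is at most $\hat V/(2n_2)$.*

*Proof.* Let $\psi(s)$ be the average of $G(x+s)$ over $x\in W$. This function is Lipschitz. For $|s|\le2D$ it takes values in $[G(a'),G(b')]$, and almost everywhere

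$$\psi'(s)\ge\frac{G(b'-4D)-G(a'+4D)}{|W|}\ge\frac\lambda2 .$$

Put $\tilde\theta_i=\theta_i-\theta^*$ and $Z=Y+Y'-1$. Given the past, $Y$ and $1-Y'$ are independent. Their means are $\psi(0)$ and, by symmetry, $\psi(-2\tilde\theta_i)$. Hence, conditionally,

$$\tilde\theta_i\,\mathbb EZ\ge\lambda\tilde\theta_i^2,\qquad\mathbb EZ^2\le2G(b')(1-G(a'))\le2\hat v.$$

The projection does not increase the error, so

$$\mathbb E\tilde\theta_{i+1}^2\le\Big(1-\frac2i\Big)\mathbb E\tilde\theta_i^2+\frac{\hat V}{2i^2}.$$

For $i=1$ this gives $\mathbb E\tilde\theta_2^2\le\hat V/2$. Induction then gives $\mathbb E\tilde\theta_{i+1}^2\le\hat V/(2i)$. $\square$

Our finite-sample bound is the following.

**Theorem 1:** *Under Assumptions 1 and 2, for every symmetric $F$, every $\theta^*\in[-1,1]$, all $m\ge n\ge2$ and $\eta\in(0,1)$,*

$$\mathbb E(\hat\theta_n-\theta^*)^2\le\frac{1+\eta}{n}\,V_F\Big(C\eta^{-4/3}\Big(\frac{\log m}n\Big)^{1/3}\Big)+\frac{13}{m^2}.$$

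*Proof.* Fix a window $(a,b]$ that is visible at the stated resolution. If there is none, there is nothing to prove. Otherwise the resolution is at most 1, so $n\ge24/\eta$ when $C$ is large.

Put $\nu=\lceil400/\eta\rceil$. Lemma 4(iii), with horizon $n_1$ and $B=3\nu$, gives $E/n_1\le\Delta/(3\nu)$. The complement of the good event contributes at most $4/m^2$, so we work on the good event.

Let $p_i=p+i\Delta/\nu$ and $x_i=\inf\{x:F(x)\ge p_i\}$ for $1\le i\le\nu$. Then $a<x_1\le\dots\le x_\nu\le b$ and $F(x_i-)\le p_i\le F(x_i)$. Let $d$ be the smallest gap $x_{i+1}-x_i$. Lemma 4(ii), applied to this gap, gives $D\le d+2/m$. If $d\le1/m$, the squared error is at most $9/m^2$, because the output lies in $J$.

Suppose that $d>1/m$, so that $D\le3d$. Let $a'$ and $b'$ be the first and the last grid point in $[\theta^*+a,\theta^*+b]$. All gaps are at least $d$, and therefore

$$a'+4D\le\theta^*+a+13d<\theta^*+x_{14},\qquad b'-4D\ge\theta^*+b-13d\ge\theta^*+x_{\nu-13}.$$

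In particular $b'-a'>8D$. Lemma 4(i) and $\Delta\le\min(q,1-p)$ give

$$\hat\Delta\ge(1-28/\nu)\Delta,\qquad\hat v\le(1+1/\nu)^2q(1-p).$$

This pair thus has $\hat V\le(1+\eta/5)V$, and so does the minimizing pair. Since $2n_2\ge(1-\eta/3)n$, Lemma 5 bounds the conditional risk by $(1+\eta)V/n$. Take the infimum over the windows. $\square$

### B. Efficiency and Rates

**Corollary 1:** *Under Assumptions 1 and 2, take $m=n$ and $\eta=1/\log n$. Then, for every symmetric $F$,*

$$\lim_{n\to\infty}n\sup_{\theta^*}\mathbb E(\hat\theta_n-\theta^*)^2=\lim_{n\to\infty}n\,r_n(F)^2=V_F^*.$$

*Proof.* The resolution in Theorem 1 tends to zero, so every fixed window is eventually visible. This gives the upper bound. The lower bound is Lemma 1(ii), or is trivial if $V_F^*=0$. $\square$

When $V_F^*=0$, the error is $o(n^{-1/2})$, and a finer comparison is needed.

**Corollary 2:** *Under Assumptions 1 and 2, let $F$ be supported on $[-1,1]$ and take $\eta=1/2$. If $k=\lfloor c(n/\log m)^{2/3}\rfloor\ge1$, then*

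$$\mathbb E(\hat\theta_n-\theta^*)^2\le C\,\frac kn\,r_k(F)^2+\frac{13}{m^2}.$$

*Proof.* Let $h$ be the resolution in Theorem 1, and choose $c$ so that $1/(8k)\ge16h^2$. Take any $\varepsilon\in(4r_k(F),1]$. By Lemma 1(iii) and reflection, some window of length at most $2\varepsilon$ has contrast above $1/(8k)$. It lies in $[-3,3]$ and is $h$-visible by (1). Hence $V_F(h)\le32k\varepsilon^2$, and we let $\varepsilon\downarrow4r_k(F)$. If $r_k(F)\ge1/4$, use instead the window $(-2,1]$, which has $I=1$ and $V=9$. $\square$

The first term is the variance one would get by averaging $n/k$ independent unbiased estimates, each as accurate as an optimal known-noise estimate from $k$ observations.

### C. FIR Systems

The periodic-input reduction of [16] applies. Let $X_t=\varphi_t^\top\theta^*+N_t$, where the regressors have period $d$, the vectors $\varphi_1,\dots,\varphi_d\in\mathbb R^d$ are linearly independent, and $|\varphi_i^\top\theta^*|\le1$. Estimate each $\varphi_i^\top\theta^*$ from its own phase and solve for $\theta^*$. With $R=d^{-1}\sum_{i\le d}\varphi_i\varphi_i^\top$, Corollary 1 gives

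$$\limsup_{n\to\infty}n\,\mathbb E\big[(\hat\theta_n-\theta^*)^\top R(\hat\theta_n-\theta^*)\big]\le d\,V_F^*.$$

## V. LOWER BOUNDS

We hide an atom in one of $K$ narrow blocks. Telling whether a block contains the atom takes about $K^2$ observations, but locating the block first takes about $K^2\log M$, where $M$ is the number of its possible positions. The change-of-measure argument is in the spirit of bandit lower bounds [10].

### A. Hard Distributions

Fix integers $K,M$ and a number $\beta>0$. Split $(0,1/2]$ into $K$ equal *cells*, and each cell into $M$ equal *slots*. A vector $s\in\{1,\dots,M\}^K$ marks one slot in every cell. Let $F_s$ be the equal mixture of three symmetric laws:

- the triangular law with density $1-|x|$ on $[-1,1]$;
- the law of $\pm\frac12U\max(U^\beta,1/M)$, with $U$ uniform on $[0,1]$ and an independent random sign;
- the uniform law on the marked slots and their mirror images.

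Obtain $F_{s,j}$ by moving the mass of the third component in the marked slot of cell $j$ to the midpoint of that slot, and likewise in the mirror image. This creates two atoms, each of mass $1/(6K)$.

On $[-1/2,1/2]$ all these CDFs lie in $[1/24,23/24]$, and the density of $F_s$ is at most $M$. Outside this interval only the triangular component has mass, and $f^2\le F(1-F)$. By Lemma 1(i),

$$V^*_{F_s}\ge1/(26M^2).\tag{4}$$

**Lemma 6:** *There is an absolute constant $K_0$ with the following property. If $K,M\ge K_0$ and $n\le10^{-4}K^3\log M$, then every estimator has root-mean-square error at least $1/(90M\sqrt n)$ for some $F_{s,j}$ and some $\theta^*$.*

*Proof.* Put $\varepsilon=1/(15M\sqrt n)$ and fix $\theta^*\in\{0,\varepsilon\}$. Let $P_s$ and $P_{s,j}$ be the laws of the record, including the seeds, under $F_s$ and $F_{s,j}$. A threshold $c_t$ *visits* cell $j$ if $|c_t-\theta^*|$ lies in that cell. It is a *hit* if $|c_t-\theta^*|$ lies in the marked slot.

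Changing $s_j$ affects the response only at visits to cell $j$. Replacing $F_s$ by $F_{s,j}$ affects it only at hits in cell $j$. In both cases the response probability changes by at most $1/(6K)$. The divergence per affected observation is therefore at most $26/(6K)^2\le K^{-2}$. Put

$$T=\lfloor K^2(\log M)/100\rfloor,\qquad H=\lfloor K^2/10^4\rfloor.$$

*Few cells are hit often.* Draw $s$ uniformly and run the estimator under $F_s$. Let $A_j$ be the event that more than $H$ of the first $T$ visits to cell $j$ are hits. Consider a reference experiment in which the responses are generated with $s_j$ replaced by 1. There $s_j$ is independent of the record, and at most $T/H$ slots receive more than $H$ of these visits. So $A_j$ has reference probability at most $T/(HM)$.

Stop both experiments at the $T$-th visit, or at time $n$. The divergence between the joint laws of $s$ and the stopped record is at most $T/K^2$. Data processing, applied to the indicator of $A_j$, gives

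$$\mathbb P(A_j)\le\frac{T/K^2+\log2}{\log(HM/T)}\le0.02$$

when $K_0$ is large. Furthermore, the fraction of cells visited more than $T$ times is at most $n/(KT)\le0.02$. Consequently, on average over $s$ and $j$,

$$P_s(\text{more than }H\text{ hits in cell }j)\le0.04.\tag{5}$$

*The atom goes unnoticed.* Let $Q$ be the law of the record when the first $H$ hits in cell $j$ are answered according to $F_{s,j}$, and all other queries according to $F_s$. Pinsker's inequality gives $\mathrm{TV}(Q,P_s)\le\sqrt{H/(2K^2)}<0.01$. The laws $Q$ and $P_{s,j}$ can be coupled to agree until hit number $H+1$. Hence

$$\mathrm{TV}(P_s,P_{s,j})\le P_s(\text{more than }H\text{ hits in cell }j)+0.02.$$

By (5), the average of this distance is at most $0.06$, for each of the two values of $\theta^*$.

Finally, by (4) and Lemma 1(i) and (iii), the records under $\theta^*=0$ and $\theta^*=\varepsilon$ are within distance $1/2$ for every $F_s$. They are therefore within distance $0.62<3/4$ for some $F_{s,j}$. Under one of the two parameters, the error is then at least $\varepsilon/2$ with probability at least $1/8$. The root-mean-square error is at least $\varepsilon/6$. $\square$

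### B. The Minimax Rate

Let $\mathcal P_\gamma(L)$ be the class of symmetric laws on $[-1,1]$ with $r_k(F)\le Lk^{-\gamma}$ for all $k\ge1$.

**Theorem 2:** *Under Assumptions 1 and 2 the following hold.*

*(i) For $\gamma>1/2$ and $L\ge L_0(\gamma)$, as $n\to\infty$,*

$$\inf_{\hat\theta}\ \sup_{F\in\mathcal P_\gamma(L),\ \theta^*}\big(\mathbb E(\hat\theta-\theta^*)^2\big)^{1/2}\asymp\frac1{\sqrt n}\Big(\frac{\log n}n\Big)^{(2\gamma-1)/3}.$$

*The infimum is over all threshold designs and estimators, and the constants depend on $\gamma$ and $L$. The two-stage algorithm attains this order with $\eta=1/2$ and $m=n^u$, for any fixed integer $u\ge\gamma$.*

*(ii) Let $m$ be sufficiently large and $\log m\le n\le m$. Every estimator has root-mean-square error at least $c\,m^{-3/4}$ for some $\theta^*$ and some symmetric $F$ on $[-1,1]$ with $V_F(c(\log m/n)^{1/3})=0$.*

*Proof.* (i) The upper bound is Corollary 2, since $1/m\le n^{-\gamma}$. For the lower bound take $\beta=2\gamma-1$,

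$$K=\big\lceil(4\cdot10^4n/(\beta\log n))^{1/3}\big\rceil,\qquad M=\lceil K^\beta\rceil.$$

For large $n$ we have $\log M\ge(\beta/4)\log n$. Lemma 6 then applies and gives the claimed order.

It remains to check that $F_{s,j}\in\mathcal P_\gamma(L)$. If $1/K\le\delta\le1$, the second component gives mass $\delta/3$ to the centered interval of length $\delta^{1+\beta}=\delta^{2\gamma}$. If $\delta<1/K$, an arbitrarily short interval around an atom has mass at least $\delta/6$. Now use Lemma 1(iv).

(ii) Apply Lemma 6 with $\beta=1$, $M=\lceil m^{1/4}\rceil$ and $K=\max\{K_0,\lceil(4\cdot10^4n/\ell)^{1/3}\rceil\}$. Then $K\le C(n/\ell)^{1/3}$ and $M\sqrt n\le2m^{3/4}$. Since $q^{2/3}\log(e/q)\le2$, arbitrarily short windows ending at the negative atom are $1/(12K)$-visible. Thus $V_{F_{s,j}}(1/(12K))=0$. $\square$

By part (ii), the resolution in Theorem 1 is optimal up to a constant factor, even if both terms of the bound are multiplied by arbitrary constants.

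## VI. DEPENDENT AND NONSTATIONARY NOISE

We now drop Assumption 2. The benchmark is the time-averaged CDF $\bar F=\Phi_n/n$, which is symmetric and may be random. Its best window need not be apparent until late in the experiment, so search and estimation must run together.

### A. Algorithm

Run Section III for all $n$ steps. The remaining probability is used by *testers*. A tester is specified by a side, an active level, a width $w\in[1/m,4m]$ with $mw$ a power of two, and a penalty $\kappa\in[10\tau,1]$ which is a power of two. There are at most $C\ell^3$ testers. Each receives probability $5\omega$ per step, where $\omega=c\ell^{-3}$ keeps the total below $1/2$.

We describe a left tester. On the right side, replace $X_t$, $\theta^*$ and $J_t$ by their negatives.

Let $T\ge0$ be the first time at which $|J_T|\le3w$. The tester maintains the weights $\pi_t$ of Lemma 2 on those $x\in\Gamma$ for which $y=x+w\in\Gamma$. Its payoffs are zero for $t\le T$. Afterwards they are computed from the tracker of the same side and level:

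$$g_t(x)=\hat G_t(y^-)-\hat G_t(x^+)-\kappa\hat G_t(y^+),\qquad\alpha=\tau\rho.$$

At each time $t>T$, draw $x\sim\pi_t$ and put $W=(x-w,x+w]$.

- With probability $\omega$, choose the threshold uniformly in $W$. Let $A$ count these steps with $Y_t=1$.
- With probability $4\omega$, choose it uniformly in an interval of length $8w$ that contains $2z-W$ for all $z\in J_T$. For $z\in\Gamma\cap J_T$, let $A(z)$ count these steps with $c_t\in2z-W$ and $Y_t=0$.

At time $n$, remove $(-\infty,z]$ from $J_n$ whenever

$$\sqrt{A(z)}>\sqrt A+6\sqrt\Lambda.\tag{6}$$

Let $\hat J$ be the interval that remains after all testers, on both sides, have acted.

### B. Guarantee

**Theorem 3:** *Under Assumption 1 alone, for all $m\ge n\ge2$ and $\theta^*\in[-1,1]$, with probability at least $1-m^{-2}$ we have $\theta^*\in\hat J$ and*

$$|\hat J|\le C(\log m)^2\sqrt{\frac{V_{\bar F}\big(C(\log m/n)^{1/3}\big)}n}+\frac3m .$$

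*Proof.* We work on the good event, which covers all testers simultaneously. The argument is written for the left side. It also applies to the right side, because by (2) the two differ only in their values at atoms, and the inequalities below allow either value.

*Coverage.* Let $\bar A$ and $\bar A(z)$ be the sums of the conditional means of the increments of the counts. Both kinds of query have density $\omega/(2w)$. By symmetry of $F_t$,

$$\bar A(z)=\frac\omega{2w}\sum_{t>T}\Big\langle\pi_t,\int_WG_t\big(u+2(\theta^*-z)\big)\,du\Big\rangle,\tag{7}$$

and $\bar A$ is the same expression with $z=\theta^*$.

Apply (3) with $\rho=1$ and with each power of two in $[1/(2n),1]$ in the role of $\tau$. This gives $|A-\bar A|\le2\Lambda$ if $\bar A\le\Lambda$, and $|A-\bar A|\le3\sqrt{\Lambda\bar A}$ otherwise. In both cases

$$|\sqrt A-\sqrt{\bar A}|\le3\sqrt\Lambda,\tag{8}$$

and the same holds for each $A(z)$. So (6) implies $\bar A(z)>\bar A$, and hence $z<\theta^*$. Thus $\theta^*$ is never removed.

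*Choice of a tester.* Fix a visible window $(a,b]$ of $\bar F$. By Lemma 4(iii) we may assume $E\le n\Delta/28$, and Lemma 4(ii) gives $|J_n|\le b-a+2/m$. If $b-a<1/m$, we are done. Otherwise take the tester with level $j(q)$ and

$$b-a\le w<2(b-a),\qquad\frac\Delta{4q}<\kappa\le\frac\Delta{2q}.$$

It exists because $\tau\le\Delta/(96\cdot28\,q)$. Also $T\le n$, since $|J_n|\le3w$.

Let $y_*$ be the largest grid point strictly below $\theta^*+b$, and put $x_*=y_*-w<\theta^*+a$. Then $S_n(x_*)\le np$ and $S_n(y_*)\le nq$. If $S_n(y_*)<nq-2E$, Lemma 4(ii), applied to $[y_*-\theta^*,b]$, gives $|J_n|\le3/m$, and we are done again. So assume that

$$S_n(y_*)-S_n(x_*)\ge n\Delta-2E.$$

If $T\ge1$, then $|J_{T-1}|>3w\ge w+2/m$. The hypothesis of Lemma 4(ii) must therefore fail at time $T-1$ for $[x_*-\theta^*,y_*-\theta^*]$. It follows that

$$S_T(y_*)-S_T(x_*)\le2E+1\le3E,$$

which also holds when $T=0$.

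*The tester finds enough mass.* By Lemma 3, the tracker's sums at $x_*$ and $y_*$ are always within $E/4$ of the true sums. Using this at times $T$ and $n$,

$$\sum_{t>T}g_t(x_*)\ge n\Delta-5E-\kappa nq-\tfrac32E.$$

On the other hand, $\alpha|g_t|\le2\tau$ and $\alpha\mathbb E[g_t(x)^2\mid\mathcal F_{t-1}]\le5\tau G_t(y^+)$. Since $\kappa\ge10\tau$,

$$\mathbb E[g_t(x)+\alpha g_t(x)^2\mid\mathcal F_{t-1}]\le G_t(y)-G_t(x)-\tfrac\kappa2G_t(y).$$

Define

$$P=\sum_{t>T}\langle\pi_t,G_t(x+w)-G_t(x)\rangle,\qquad Q=\sum_{t>T}\langle\pi_t,G_t(x+w)\rangle.$$

Lemma 2 and $\Lambda/\alpha=\tau nv\le E/2$ now yield

$$P-\tfrac\kappa2Q\ge n\Delta-7E-\kappa nq\ge n\Delta/4.\tag{9}$$

*Length.* Put

$$\varepsilon=170\,w\sqrt{\frac{\Lambda q}{\omega n\Delta^2}}\le C\ell^2\sqrt{V/n},$$

where we used $p\le1/2$. If $\varepsilon>w/2$, then $|J_n|\le3w\le6\varepsilon$. Otherwise, let $z$ be the largest grid point not exceeding $\theta^*-\varepsilon$. If $z\notin J_T$, all points up to $z$ are already excluded, so suppose that $z\in J_T$.

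Since $2\varepsilon\le w$, Fubini's theorem gives

$$\int_W\big(G_t(u+2\varepsilon)-G_t(u)\big)\,du\ge2\varepsilon\big(G_t(x+w)-G_t(x)\big).$$

By (7), $\bar A(z)-\bar A\ge\delta:=\omega\varepsilon P/w$. By (9), $\bar A\le\omega Q\le2\omega P/\kappa$ and $P\kappa\ge n\Delta^2/(16q)$. Also $\delta\le\omega P/\kappa$. Therefore

$$\sqrt{\bar A(z)}-\sqrt{\bar A}\ge\frac{\delta}{2\sqrt{\bar A+\delta}}\ge\frac\varepsilon w\sqrt{\frac{\omega P\kappa}{12}}>12\sqrt\Lambda.$$

By (8), condition (6) holds, so $\hat J$ lies above $\theta^*-\varepsilon-1/m$. The right side bounds it by $\theta^*+\varepsilon+1/m$. In all cases $|\hat J|\le6\varepsilon+3/m$. Take the infimum over the windows. $\square$

## VII. EXAMPLES

The following are consequences of Theorem 1 and Corollary 1 for i.i.d. noise. The algorithm is never told which case applies.

For standard Gaussian noise $V_F^*=\pi/2$, and for the Laplace density $e^{-|x|}/2$ we have $V_F^*=1$. In both cases the best threshold is the median [8].

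For an equal mixture of $\mathcal N(\mu,1)$ and $\mathcal N(-\mu,1)$, the Cramér–Rao bound at the median is $(\pi/2)e^{\mu^2}/n$. A threshold at $\theta^*-\mu$ shows that $V_F^*\le2\pi$. The gain over the median is thus unbounded in $\mu$.

For uniform noise on $[-1,1]$, the window $(-1,-1+2q]$ has $V=4q$. With $m=n$ and $\eta=1/2$, it is visible for $q$ of order $(\log n)^4/n$. The root-mean-square error is $O((\log n)^2/n)$.

For noise equal to $\pm1$ with equal probabilities, the median is not unique, and the margin assumption of [3] fails. Here $V_F(h)=0$ for all small $h$. Taking $m=\lfloor e^{cn}\rfloor$ and $\eta=1/2$ gives an exponentially small error.

## VIII. CONCLUDING REMARKS

For symmetric i.i.d. noise, ignorance of the distribution costs nothing in asymptotic variance at the root-$n$ scale. When faster rates are available, it lowers the minimax exponent from $\gamma$ to $(4\gamma+1)/6$, with the logarithmic factor given in Theorem 2. The same cube-root resolution suffices for conditionally symmetric noise with arbitrary dependence and nonstationarity.

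The results have some limits. The least favorable distributions depend on $n$. Theorem 3 compares with the best fixed window of the averaged CDF, and we do not know whether its factor $(\log m)^2$ can be removed. The algorithms use a known horizon, their computational cost is polynomial in $m$, and the constants in the resolution have not been optimized. Finding the corresponding price for systems with unobserved autoregressive terms is a natural next problem.

## REFERENCES

[1] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[2] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

[3] B. Cs. Csáji and E. Weyer. System identification with binary observations by stochastic approximation and active learning. In *Proceedings of the 50th IEEE CDC*, 2011.

[4] R. C. Farias, E. Moisan, and J.-M. Brossier. Optimal asymmetric binary quantization for estimation under symmetrically distributed noise. *IEEE Signal Processing Letters*, 21, 2014.

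[5] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[6] S. Gupta, J. C. H. Lee, and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. In *Proceedings of COLT*, 2023.

[7] R. M. Karp and R. Kleinberg. Noisy binary search and its applications. In *Proceedings of SODA*, 2007.

[8] A. Kipnis and J. C. Duchi. Mean estimation from one-bit measurements. *IEEE Transactions on Information Theory*, 68, 2022.

[9] I. Lau and J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.

[10] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 5:623–648, 2004.

[11] M. Meister and S. Nietert. Learning with comparison feedback: online estimation of sample statistics. In *Proceedings of ALT*, 2021.

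[12] P. Okoroafor, V. Gupta, R. Kleinberg, and E. Goh. Non-stochastic CDF estimation using threshold queries. In *Proceedings of SODA*, 2023. arXiv:2301.05682.

[13] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22:400–407, 1951.

[14] C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 3:267–284, 1975.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] L. Y. Wang, G. G. Yin, J.-F. Zhang, and Y. Zhao. *System Identification with Quantized Observations*. Birkhäuser, 2010.
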